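\documentclass[11pt]{article}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Estimable Linear Causal Effects under Unrestricted Carryover:\\ A Characterization and Minimax Rates for Bounded Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\Ripw}{R^{\mathrm{ipw}}}
\newcommand{\pconverge}{\overset{\mathrm{p}}{\to}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
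\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
\normalsize
Design-based methods for time series experiments estimate lagged causal effects by inverse probability weighting (IPW) without restricting carryover.
Their theory, which rests on lag martingales, gives sufficient conditions for one estimator.
We determine what any estimator can achieve.
We assume finitely many treatments, bounded potential outcomes, a known design, and a linear estimand with nonanticipating weights.
If the design responds to outcomes, each weight may depend on the observed path only through the time at which it leaves the counterfactual path.
An estimand of bounded total weight is then uniformly consistently estimable if and only if, uniformly over events, the potential outcomes that cannot be observed on an event contribute negligibly on that event.
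Moreover, IPW is uniformly consistent for it whenever any estimator is.
For designs that do not respond to outcomes, IPW attains the minimax mean absolute error up to a logarithmic factor, which is sharp.
For lag-$p$ effects under such designs, the factor is an absolute constant, whatever the lag and the design, and we give an explicit formula for the order of the minimax risk of lag-$p$ contrasts.
As an application, we locate the largest estimable lag in a biased-coin experiment.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{dh} (hereafter, DH) recently developed the limit theory for the design-based framework of Bojinov, Rambachan, and Shephard (hereafter, BRS) \citep{bs,brs}.
To fix ideas, suppose that one individual receives a randomized binary treatment $A_t$ at times $t=1,\ldots,T$, and that the outcome $Y_t$ may depend in any way on $A_1,\ldots,A_t$.
The effect of always treating relative to never treating cannot be learned, because the first assignment already rules out one of the two paths.
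BRS therefore hold the observed treatments fixed through time $t-p-1$, contrast the outcomes under alternative values of the last $p+1$ treatments, and average over $t$.
They estimate this lag-$p$ effect by inverse probability weighting (IPW).
DH showed that the estimation errors form a lag martingale difference array, and they proved stable central limit theorems under positivity, moment, and variance-convergence conditions.

These results give sufficient conditions for one estimator of one family of effects.
They do not say where the boundary of the framework lies.
Other effects might be estimable without carryover assumptions.
Some other estimator might succeed where IPW fails, or converge much faster.
The second possibility is a practical concern, because inverse probability weights typically grow exponentially with the lag and have a poor reputation in longitudinal studies.

This paper locates the boundary.
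We assume finitely many treatments, potential outcomes in $[-1,1]$, and a known sequential design.
We do not assume positivity.
The estimand is any linear combination of potential outcomes whose time-$t$ weights are determined by the treatments observed through time $t$.
If the design responds to outcomes, we further require that each weight depend on the observed path only through the time at which it leaves the counterfactual path; the single-unit BRS effects have this property.

There is one evident obstacle to estimation.
Given an event $B$ concerning the treatment path, some potential outcomes are never observed when $B$ occurs, and on $B$ the data say nothing about them.
Let $\Delta$ be the largest expected contribution that such outcomes can make to the estimand on $B$, maximized over $B$.
Let $R^*$ be the minimax mean absolute error over all estimators, $\Ripw$ the worst-case error of IPW, and $M$ the total weight of the estimand, which is $2$ for a time-averaged contrast.
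Our first result is
\[
\Delta\ \leq\ R^*\ \leq\ \Ripw\ \leq\ 20\,M^{2/3}\Delta^{1/3}.
\]
Thus the evident obstacle is the only one.

The contributions are as follows.
(i) For estimands of bounded total weight, $\Delta\to0$ is necessary and sufficient for uniformly consistent estimation, and IPW succeeds whenever anything does (Theorem \ref{thm:basic}).
If each counterfactual outcome enters with a fixed sign, an estimable effect is asymptotically a lagged effect with $p=o(T)$, and the IPW errors for that effect are lag martingale differences (Corollary \ref{cor:lags}).
This is a converse to the framework of BRS and DH.
(ii) For every design that does not respond to outcomes, IPW is minimax up to a factor of order $\log T$, and this order is attained (Theorem \ref{thm:rate} and Proposition \ref{prop:sharp}).
(iii) For such designs and lag-$p$ effects, IPW is minimax up to an absolute constant (Theorem \ref{thm:fixed}).
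When the two arms of the contrast differ in their first treatment, the minimax risk has an explicit order in terms of block sums of the weights (Theorem \ref{thm:formula}).
(iv) For these contrasts and any design, including response-adaptive ones, estimability is equivalent to two conditions on the observed weights (Corollary \ref{cor:weights}).

Our proofs start from a dual form of the IPW error.
It measures how far the counterfactual histories move a bounded martingale from its observed values.
For (i), we approximate this displacement by a mixture of events that hide potential outcomes.
For (ii) and (iii), we factor it through a Hilbert space and apply the rounding scheme of \citet{krivine} for Grothendieck's inequality \citep[see also][]{alonnaor}.
That scheme preserves orthogonality, so it yields a prior on bounded outcomes together with a sign that is independent of the data but correlated with the estimand.
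The logarithm in (ii) is the familiar cost of triangular truncation \citep{kp}.

The closest earlier work is that of \citet{cvv}, who study worst-case bounded data with random sample and target sets.
They use a connection to Grothendieck's problem to compute a nearly optimal estimator among those linear in the data, and they ask for interpretable properties of a sampling process that decide whether the worst-case error can vanish.
Theorem \ref{thm:basic} gives such a property for sequential experiments.
\citet{hsw} characterize consistency of their Riesz estimator.
Design-based minimax theories have recently been developed for unbiased survey estimation \citep{al}, classical experiments \citep{sdt}, and network experiments \citep{khs,ka}.
To our knowledge, these theories do not treat estimands defined by an observed treatment history.
Other work on time series experiments assumes finite, decaying, or linear carryover \citep{bsz,huwager,liangrecht,linding}.
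Finally, $\Delta$ is a two-point modulus in the spirit of \citet{donoholiu}, with the unusual feature that the two hypotheses are compared only where they produce identical data.

Section \ref{sec:setup} defines the experiments and estimands.
Section \ref{sec:basic} characterizes estimability, and Section \ref{sec:rates} treats minimax rates.
Section \ref{sec:fixed} sharpens the results for a common lag length.
Section \ref{sec:application} applies them to a biased-coin experiment, and Section \ref{sec:conclusion} discusses limitations.

\section{Sequential Experiments and Linear Estimands}\label{sec:setup}

At each time $t\in\{1,\ldots,T\}$, a treatment is chosen from a finite nonempty set.
A \emph{history} of length $|v|=t$ is a sequence $v=(v_1,\ldots,v_t)$ of treatments.
Let $\V$ be the set of histories of lengths $1,\ldots,T$, and let $\Omega$ be the set of \emph{paths}, that is, histories of length $T$.
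We write $u\preceq v$ if $u=v_{1:s}$ for some $0\leq s\leq|v|$, and we write $\omega\wedge v$ for the longest common initial segment of $\omega$ and $v$.

A \emph{schedule} of potential outcomes is an arbitrary function $y:\V\to[-1,1]$.
The experimenter observes the path $\A$ and the outcomes $Y_t=y(\A_{1:t})$.
The treatment $A_t$ is drawn with known probabilities $\pi_t(\cdot\mid\A_{1:t-1},Y_1,\ldots,Y_{t-1})$, which may be zero.
Let $P_y$ and $\E_y$ denote the resulting law of $\A$ and its expectation, and put $P_y(v)\coloneqq P_y(v\preceq\A)$.
This probability depends on $y$ only through its values at initial segments of $v$.
We call $v$ \emph{null} if $P_y(v)=0$.
We set $\F_t\coloneqq\sigma(\A_{1:t})$ and write $\E(\cdot\mid v)$ for conditioning on $v\preceq\A$.
The letter $C$ denotes a positive absolute constant that may change between occurrences.

\begin{definition}[Linear estimand]\label{def:estimand}
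A \emph{linear estimand} is a quantity $\tau=\sum_{v\in\V}c(\A,v)\,y(v)$, where the known weight $c(\omega,v)$ depends on $\omega$ only through $\omega_{1:|v|}$.
Its \emph{total weight}, which we assume is positive, is
\[
M\coloneqq\sum_{t=1}^Tw_t,\qquad w_t\coloneqq\max_{\omega\in\Omega}\sum_{|v|=t}|c(\omega,v)|.
\]
\end{definition}

\begin{definition}[Lag-$p$ estimand]\label{def:lag}
Let $p\in\{0,1,\ldots\}$, and let $u(v)$ be the initial segment of $v$ of length $(|v|-p-1)_+$.
A \emph{lag-$p$ estimand} has weights $c(\omega,v)=b(v)1\{u(v)\preceq\omega\}$ for some $b:\V\to\R$.
\end{definition}

Definition \ref{def:lag} covers the single-unit lag-$p$ effects of BRS with any nonrandom weights.
Definition \ref{def:estimand} also covers mixtures of lags, lags chosen from the treatment history, interventions that modify the observed treatments, and effects that average over the whole past, such as those of \citet{linding}.
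It covers panels with unrestricted interference as well: let $A_t$ be the vector of assignments, and record the units' outcomes at extra times having a single available treatment.

We always assume one of the following conditions.
\begin{enumerate}
\item[(OF)] The design is \emph{outcome-free}: the probabilities $\pi_t$ do not depend on the outcomes. Thus $P_y=P$ is an arbitrary known law on $\Omega$.
\item[(EX)] The estimand is of \emph{excursion type}: $c(\omega,v)$ depends on $\omega$ only through $\omega\wedge v$.
\end{enumerate}
Every lag-$p$ estimand satisfies (EX).
Define the IPW estimator by
\[
\hat\tau\coloneqq\sum_{t=1}^Th(\A_{1:t})\,Y_t,\qquad h(v)\coloneqq\frac{\bar c(v)}{P_y(v)},\qquad\bar c(v)\coloneqq\E_y\,c(\A,v).
\]
It is computable from the data under either condition.
Indeed, under (EX), $\bar c(v)$ is a known linear combination of the probabilities $P_y(u)$ with $u\preceq v$.
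For a lag-$p$ estimand, $h(v)=b(v)P_y\{u(v)\}/P_y(v)$, which gives the estimator of BRS.
We compare the risks
\[
R^*\coloneqq\inf_{\tilde\tau}\sup_y\E_y|\tilde\tau-\tau|,\qquad\Ripw\coloneqq\sup_y\E_y|\hat\tau-\tau|,
\]
where $\tilde\tau$ ranges over all functions of $(\A,Y_1,\ldots,Y_T)$.
Randomized estimators do no better, by Jensen's inequality.
Clearly $R^*\leq\min(\Ripw,M)$.

A \emph{kernel} is a function $\Phi:\Omega\times\V\to\R$.
For a law $P$ on $\Omega$ and a function $X$ on histories, define
\[
\|\Phi\|_P\coloneqq\sum_{v\in\V}\big|\E_P\{c(\A,v)\Phi(\A,v)\}\big|,\qquad\partial X(\omega,v)\coloneqq X(v)-X(\omega_{1:|v|}).
\]
Then $\|\cdot\|_P$ is a seminorm, and
\begin{equation}\label{eq:crude}
\|\Phi\|_P\leq\sum_{t=1}^Tw_t\,\E_P\max_{|v|=t}|\Phi(\A,v)|.
\end{equation}
A \emph{forecast} under $P$ is a function $f(v)=\E_P\{F(\A)\mid v\}$ with $F:\Omega\to[-1,1]$, where $f(v)\coloneqq0$ for null $v$.
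The process $f_t\coloneqq f(\A_{1:t})$, $0\leq t\leq T$, is a martingale bounded by one.

\begin{lemma}[Dual bound]\label{lem:dual}
For every $y$, there is a forecast $f$ under $P_y$ with $\E_y|\hat\tau-\tau|\leq\|\partial f\|_{P_y}$.
\end{lemma}

\begin{proof}
Take $F=\sgn(\hat\tau-\tau)$.
Then $\E_y(F\hat\tau)=\sum_vy(v)\bar c(v)f(v)$.
Because $c(\A,v)$ is $\F_{|v|}$-measurable, $\E_y(F\tau)=\sum_vy(v)\E_y\{c(\A,v)f_{|v|}\}$.
Subtract and use $|y|\leq1$.
\end{proof}

\section{Basic Characterization}\label{sec:basic}

This section gives a necessary and sufficient condition for estimability and then relates it to lag martingales.

\subsection{Setup}

For $B\subseteq\Omega$, let $\U(B)\coloneqq\{v\in\V:\ v\not\preceq\omega\text{ for all }\omega\in B\}$ be the set of histories that cannot be observed on $B$.

\begin{definition}[Hidden weight]\label{def:hidden}
The \emph{hidden weight} of the estimand under the design is
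\[
\Delta\coloneqq\sup_y\ \max_{B\subseteq\Omega}\ \max_{z:\V\to[-1,1]}\ \E_y\Bigg[1\{\A\in B\}\,\bigg|\sum_{v\in\U(B)}c(\A,v)z(v)\bigg|\Bigg].
\]
\end{definition}

For example, consider the time-averaged effect of always treating relative to never treating.
The events $\{A_1=0\}$ and $\{A_1=1\}$ each hide one arm, so $\Delta\geq1/2$ under every design.

We will divide time into blocks of small weight.
Write $w(I)\coloneqq\sum_{t\in I}w_t$.

\begin{lemma}[Blocks]\label{lem:blocks}
For each $J\in\N$, the set $\{1,\ldots,T\}$ has a partition into at most $2J$ intervals such that at most $J$ intervals have more than one element, and each of these satisfies $w(I)\leq M/J$.
\end{lemma}

\begin{proof}
For $1\leq i<J$, mark the first time at which $w_1+\cdots+w_t\geq iM/J$.
Take the marked times as singletons and the maximal runs of unmarked times as the other intervals.
\end{proof}

\subsection{A Necessary and Sufficient Condition}

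\begin{theorem}\label{thm:basic}
For any linear estimand and design satisfying \textup{(OF)} or \textup{(EX)},
\[
\Delta\leq R^*\leq\Ripw\leq20\,M^{2/3}\Delta^{1/3}.
\]
\end{theorem}

\begin{proof}
Fix $y$, $B$, and $z$.
Let $y^\pm$ equal $\pm z$ on $\U(B)$ and equal $y$ elsewhere.
A path in $B$ has the same probability, and produces the same data, under $y$, $y^+$, and $y^-$.
On such a path, the estimands under $y^+$ and $y^-$ differ by $2\sum_{v\in\U(B)}c(\A,v)z(v)$.
By the triangle inequality, the average of the risks of any estimator at $y^+$ and $y^-$ is at least the expectation in Definition \ref{def:hidden}.
Hence $\Delta\leq R^*$.

For the last inequality, fix $y$, put $P=P_y$, and let $f$ be a forecast.
By Lemma \ref{lem:dual}, it suffices to bound $\|\partial f\|_P$.
Choosing $z$ to be a suitable sign on $U$ and zero elsewhere shows that
\begin{equation}\label{eq:rectangle}
\big\|1\{\omega\in B\}1\{v\in U\}\big\|_P\leq\Delta\qquad\text{whenever }U\subseteq\U(B).
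\end{equation}
Take the partition of Lemma \ref{lem:blocks}.
For each interval $I$, let $f_I^+(\omega)$ and $f_I^-(\omega)$ be the maximum and minimum of $f(\omega_{1:t})$ over $t\in I$.
For $|v|\in I$, write
\begin{equation}\label{eq:clip}
\partial f(\omega,v)=\{f(v)-f_I^+(\omega)\}_+-\{f_I^-(\omega)-f(v)\}_++\Psi(\omega,v).
\end{equation}
The remainder $\Psi(\omega,v)$ is the point of $[f_I^-(\omega),f_I^+(\omega)]$ nearest to $f(v)$, minus $f(\omega_{1:|v|})$.
Therefore $|\Psi|\leq f_I^+-f_I^-$.

The first term in \eqref{eq:clip} equals
\[
\int_{-1}^11\{f_I^+(\omega)\leq s\}\,1\{f(v)>s\}\,ds.
\]
A history with $|v|\in I$ and $f(v)>s$ cannot be observed on the event $\{f_I^+\leq s\}$.
By \eqref{eq:rectangle}, this term has seminorm at most $2\Delta$ for each $I$.
The same holds for the second term.
Together they contribute at most $8J\Delta$.

Doob's inequality and the orthogonality of martingale increments give
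\[
\sum_I\E(f_I^+-f_I^-)^2\leq16\sum_I\E(f_{\max I}-f_{\min I})^2\leq16.
\]
Singletons contribute nothing to $\Psi$, so \eqref{eq:crude} and the Cauchy--Schwarz inequality give $\|\Psi\|_P\leq4M/\sqrt J$.
Thus
\[
\|\partial f\|_P\leq8J\Delta+4M/\sqrt J.
\]
If $\Delta=0$, let $J\to\infty$.
Otherwise take $J=\lceil(M/\Delta)^{2/3}\rceil$, which is at most $2(M/\Delta)^{2/3}$ because $\Delta\leq M$.
\end{proof}

Now consider a sequence of experiments, each with its own length, design, and estimand.
We call an estimator \emph{uniformly consistent} if $\sup_yP_y(|\tilde\tau-\tau|>\epsilon)\to0$ for every $\epsilon>0$, and we call the estimand \emph{estimable} if such an estimator exists.

\begin{corollary}\label{cor:equiv}
Suppose that $M$ is bounded along the sequence and that each experiment satisfies \textup{(OF)} or \textup{(EX)}.
The following are equivalent: (a) $\tau$ is estimable; (b) $\Delta\to0$; (c) $\Ripw\to0$.
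\end{corollary}

\begin{proof}
Because $|\tau|\leq M$, truncating a uniformly consistent estimator to $[-M,M]$ shows that (a) implies $R^*\to0$.
The rest follows from Theorem \ref{thm:basic} and Markov's inequality.
\end{proof}

In particular, trimming, self-normalization, and outcome modeling cannot enlarge the class of estimable effects in this model.
This is so even if the variance of $\hat\tau$ diverges.

\subsection{The Necessity of Lags}

Call a linear estimand \emph{coherent} if, for each $v$, the weights $c(\omega,v)$ with $v\not\preceq\omega$ are all nonnegative or all nonpositive.
Counterfactual means and lag-$p$ estimands are coherent.
For coherent estimands, the hidden weight is comparable to the value of an optimal stopping problem.
A \emph{stopping set} is a set $\Scal\subseteq\V$ in which no element is a proper initial segment of another.
Define
\[
\kappa\coloneqq\sup_y\max_{\Scal}\ \E_y\sum_{v\in\V}|c(\A,v)|\,1\{\text{some }x\in\Scal\text{ has }x\preceq v\text{ and }x\not\preceq\A\}.
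\]
In words, a player watches a counterfactual history unfold and tries to stop it after it has left the observed path but no later than the time of its outcome.

\begin{proposition}[Stopping criterion]\label{prop:stopping}
For a coherent linear estimand, $\kappa/4\leq\Delta\leq\kappa$.
\end{proposition}

\begin{proof}
By coherence,
\begin{equation}\label{eq:coherent}
\Delta=\sup_y\max_B\E_y\Big[1\{\A\in B\}\sum_{v\in\U(B)}|c(\A,v)|\Big].
\end{equation}
Taking $\Scal$ to be the set of minimal elements of $\U(B)$ gives $\Delta\leq\kappa$.
Conversely, retain each element of a stopping set $\Scal$ independently with probability $1/2$, and let $B$ be the set of paths that avoid the retained elements.
Suppose that $x\in\Scal$, $x\preceq v$, and $x\not\preceq\omega$.
The path $\omega$ meets at most one element of $\Scal$, and that element is not $x$.
Hence, with probability at least $1/4$, both $\omega\in B$ and $v\in\U(B)$.
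Averaging over $B$ gives $\Delta\geq\kappa/4$.
\end{proof}

For given $p$ and $y$, let $\tau^{(p)}$ be obtained from $\tau$ by deleting the terms for which $u(v)\not\preceq\A$ or $v$ is null.
Let $\tau_t^{(p)}$ be its time-$t$ part, and let $\hat\tau_t^{(p)}$ be the time-$t$ term of its IPW estimator.

\begin{corollary}[Lag martingale representation]\label{cor:lags}
For a coherent linear estimand and every $y$ and $p$,
\[
\E_y|\tau-\tau^{(p)}|\leq\Big(1+\frac{4T}{p+2}\Big)\Delta,\qquad\E_y\big(\hat\tau_t^{(p)}-\tau_t^{(p)}\mid\F_{(t-p-1)_+}\big)=0.
\]
In particular, if $M$ is bounded and $\tau$ is estimable, then $\sup_y\E_y|\tau-\tau^{(p)}|\to0$ for some $p=o(T)$.
\end{corollary}

\begin{proof}
The histories of length $k$ form a stopping set, for which the indicator defining $\kappa$ is $1\{|\A\wedge v|<k\leq|v|\}$.
Summing over $k$ gives
\[
\E_y\sum_v|c(\A,v)|\,(|v|-|\A\wedge v|)\leq T\kappa\leq4T\Delta.
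\]
Terms with $u(v)\not\preceq\A$ have $|v|-|\A\wedge v|\geq p+2$, so their expected absolute weight is at most $4T\Delta/(p+2)$.
Taking $B$ to be the support of $P_y$ in \eqref{eq:coherent} bounds the expected absolute weight of the null histories by $\Delta$.

Next, let $u$ be a non-null history of length $(t-p-1)_+$, and let $\bar c^{(p)}$ denote the expected weights of $\tau^{(p)}$.
Given $u$, both $\hat\tau_t^{(p)}$ and $\tau_t^{(p)}$ have expectation $\sum\bar c^{(p)}(v)y(v)/P_y(u)$, where the sum is over the extensions $v$ of $u$ of length $t$.
For the last claim, take $p=\lfloor T\sqrt\Delta\rfloor$.
\end{proof}

Thus the arrays introduced by DH arise for every estimable coherent effect, up to a negligible change in the estimand.

\section{Minimax Rates}\label{sec:rates}

Theorem \ref{thm:basic} leaves a polynomial gap between $R^*$ and $\Ripw$.
This section reduces the gap to a logarithm under (OF) and shows that no further reduction is possible.

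\subsection{A Lower Bound for All Estimators}

Call a kernel \emph{off-path} if $\Phi(\omega,v)=0$ whenever $v\preceq\omega$.
Let $\gamma(\Phi)$ be its usual factorization norm: the infimum of $\max_\omega\|n_\omega\|\cdot\max_v\|x_v\|$ over representations $\Phi(\omega,v)=\langle n_\omega,x_v\rangle$ in a Hilbert space.
Rescaling and taking direct sums shows that $\gamma$ is subadditive.
Multiplying a kernel by a function of $v$ bounded by one does not increase $\gamma$.

\begin{lemma}\label{lem:krivine}
Assume \textup{(OF)}.
Every off-path kernel satisfies $\|\Phi\|_P\leq K\gamma(\Phi)R^*$, where $K\coloneqq\pi/\{2\log(1+\sqrt2)\}<1.783$.
\end{lemma}

\begin{proof}
By scaling and adding two orthogonal coordinates, we may assume that $\Phi(\omega,v)=\langle n_\omega,x_v\rangle$ with unit vectors, and we must show that $\|\Phi\|_P\leq KR^*$.
By changing the signs of the $x_v$, we may also assume that $\|\Phi\|_P=\E\sum_vc(\A,v)\Phi(\A,v)$.

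Following \citet{krivine}, put $\vartheta=\log(1+\sqrt2)$ and $a_k=\{\vartheta^{2k+1}/(2k+1)!\}^{1/2}$, and define
\[
\tilde n_\omega\coloneqq\bigoplus_{k\geq0}(-1)^ka_k\,n_\omega^{\otimes(2k+1)},\qquad\tilde x_v\coloneqq\bigoplus_{k\geq0}a_k\,x_v^{\otimes(2k+1)}.
\]
These are unit vectors because $\sinh\vartheta=1$, and $\langle\tilde n_\omega,\tilde x_v\rangle=\sin\{\vartheta\Phi(\omega,v)\}$.
Let $G$ be a standard Gaussian vector in their finite-dimensional span.
Set $y(v)=\sgn\langle G,\tilde x_v\rangle$ and $s_\omega=\sgn\langle G,\tilde n_\omega\rangle$.
The arcsine formula for Gaussian signs gives
\[
\E_G\{s_\omega y(v)\}=\frac2\pi\arcsin\langle\tilde n_\omega,\tilde x_v\rangle=\Phi(\omega,v)/K.
\]
Fix $\omega$.
Because $\Phi$ is off-path, $\tilde n_\omega$ is orthogonal to every $\tilde x_v$ with $v\preceq\omega$.
Thus $s_\omega$ has mean zero and is independent of all outcomes observed along $\omega$.
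On this path, any estimator therefore satisfies
\[
\E_G|\tau-\tilde\tau|\geq\E_G\{s_\omega(\tau-\tilde\tau)\}=\frac1K\sum_vc(\omega,v)\Phi(\omega,v).
\]
By (OF), the law of $\A$ does not depend on $G$.
Averaging over $\omega$ shows that the Bayes risk under this prior is at least $\|\Phi\|_P/K$.
\end{proof}

\subsection{Auxiliary Bounds}

We first record three bounds on $\gamma$.
Define $\chi(a,d)\coloneqq\min(a/d,d/a)$ if $ad>0$, and $\chi(a,d)\coloneqq0$ otherwise.
For $m\in\N$, put $\ell=\lceil\log_2m\rceil$.
Let $\D$ be the set of pairs $(1+i2^k,\,1+(i+1)2^k)$ in $\{1,\ldots,m\}^2$ with $i\geq0$ and $0\leq k<\ell$.
We call $k$ the level of the pair.

\begin{lemma}[Factorizations]\label{lem:gamma}
Let $z_j$ and $d_j$, $1\leq j\leq m$, be real functions on $\Omega$.
Let $a:\V\to\R$ and $j:\V\to\{1,\ldots,m\}$.
\begin{enumerate}
\item[(a)] The kernel $\exp\{-|z_1(\omega)-a(v)|\}$ has $\gamma\leq1$.
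\item[(b)] The kernels $z_{j(v)}(\omega)$ and $z_{j(v)}(\omega)\chi\{a(v),d_{j(v)}(\omega)\}$ have $\gamma^2\leq\max_\omega\sum_jz_j(\omega)^2$.
\item[(c)] The kernel $z_{j(v)}(\omega)$ has $\gamma^2\leq(\ell+1)\max_\omega\big\{z_1^2+\sum_{(i,i')\in\D}(z_{i'}-z_i)^2\big\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $e^{-|s-s'|}$ is the Ornstein--Uhlenbeck covariance, so it is an inner product of unit vectors.
This gives (a).
Since $\chi(a,d)=1\{ad>0\}\exp(-|\log|a|-\log|d||)$, there are also vectors $\varphi_a$ of norm at most one with $\chi(a,d)=\langle\varphi_a,\varphi_d\rangle$.
For the second kernel in (b), take $n_\omega=\bigoplus_jz_j(\omega)\varphi_{d_j(\omega)}$, and let $x_v$ equal $\varphi_{a(v)}$ in position $j(v)$ and zero elsewhere.
For the first, omit the vectors $\varphi$.
For (c), the binary expansion of $j-1$ writes $z_j$ as $z_1$ plus at most $\ell$ distinct increments $z_{i'}-z_i$ with $(i,i')\in\D$.
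Let $n_\omega$ list $z_1$ and all increments over $\D$, and let $x_v$ indicate those that are used.
\end{proof}

These bounds involve a maximum over paths, whereas martingale inequalities control only expectations.
To remove the exceptional paths, we work in a class of processes that contains the forecasts and is closed under products.
For $X:\V\to\R$, write $X_t=X(\A_{1:t})$ and $\E_t=\E(\cdot\mid\F_t)$, and define
\[
\|X\|_*\coloneqq\|X\|_\infty+V(X),\qquad V(X)\coloneqq\max_{1\leq t\leq T}\operatorname{ess\,sup}\ \E_t\sum_{s>t}\big|\E_{s-1}(X_s-X_{s-1})\big|,
\]
where $\|X\|_\infty=\max_{v\in\V}|X(v)|$.
Forecasts satisfy $\|f\|_*\leq1$.

\begin{lemma}\label{lem:algebra}
The following bounds hold.
\begin{enumerate}
\item[(a)] If $t\leq s_0\leq\cdots\leq s_k$, then $\E_t\sum_i(X_{s_i}-X_{s_{i-1}})^2\leq\|X\|_*^2$.
\item[(b)] $\|XX'\|_*\leq2\|X\|_*\|X'\|_*$.
\item[(c)] If $\|X\|_*\leq1$, then $\E_t\sum_I\max_{s\in I}(X_s-X_{\min I})^2\leq12$ for any disjoint intervals $I\subseteq\{t,\ldots,T\}$.
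\end{enumerate}
\end{lemma}

\begin{proof}
Sum the identity $(x'-x)^2=x'^2-x^2-2x(x'-x)$ along $s_0,\ldots,s_k$.
The conditional expectation of the result is at most $\|X\|_\infty^2+2\|X\|_\infty V(X)$, which proves (a).
The product rule for increments, the Cauchy--Schwarz inequality, and (a) give
\[
V(XX')\leq\|X\|_\infty V(X')+\|X'\|_\infty V(X)+\|X\|_*\|X'\|_*,
\]
which proves (b).

For (c), take the Doob decomposition of $X$.
Let $N_I$ be the maximal displacement of its martingale part over $I$ from time $\min I$, and let $V_I$ be the variation of its predictable part over the same times.
The maximal displacement of $X$ is at most $N_I+\min(2,V_I)$, so its square is at most $2N_I^2+4V_I$.
By Doob's inequality and (a), $\E_t\sum_IN_I^2\leq4$.
Also $\E_t\sum_IV_I\leq1$.
\end{proof}

\subsection{Combining the Bounds}

\begin{theorem}\label{thm:rate}
Assume \textup{(OF)}.
For every linear estimand,
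\[
R^*\leq\Ripw\leq C\,R^*\log\big(2\min\{T,\,M/R^*\}\big),
\]
where the right side is zero if $R^*=0$.
\end{theorem}

\begin{proof}
Let $\Gamma\coloneqq\sup\{\|\partial X\|_P:\|X\|_*\leq1\}$.
By Lemma \ref{lem:dual} and \eqref{eq:crude}, $\Ripw\leq\Gamma\leq2M<\infty$.
We will bound $\Gamma$ in terms of itself.

Fix $X$ with $\|X\|_*\leq1$ and a partition of $\{1,\ldots,T\}$ into consecutive intervals $I_1,\ldots,I_m$.
Let $t_j=\min I_j$.
In every kernel below, $j$ denotes the index with $|v|\in I_j$.
Define
\[
\xi_j(\omega)\coloneqq X(\omega_{1:t_j}),\qquad r(v)\coloneqq X(v)-X(v_{1:t_j}),\qquad\beta_j(\omega)\coloneqq\max_{t\in I_j}|r(\omega_{1:t})|,
\]
\[
\Phi(\omega,v)\coloneqq X(v)-\xi_j(\omega)-\sgn\{r(v)\}\,\beta_j(\omega)\,\chi\{|r(v)|,\beta_j(\omega)\}.
\]
If $v\preceq\omega$, then $|r(v)|\leq\beta_j(\omega)$, so the last product equals $r(v)$.
Hence $\Phi$ is off-path.
Moreover, $|\partial X-\Phi|\leq2\beta_j$ everywhere.

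Next, put $L=12(12+\ell)$ and
\[
U_j\coloneqq\sum_{i>j}\beta_i^2+\sum_{(i,i')\in\D:\ i>j}(\xi_{i'}-\xi_i)^2,\qquad\rho_j\coloneqq1\{U_j\leq L\}.
\]
On each path, $U_j$ is nonincreasing in $j$ and $U_m=0$.
Thus $\rho_j=1\{j\geq j^*\}$ for some $j^*(\omega)$.
Writing $\rho$ for the kernel $\rho_j(\omega)$, we have
\begin{equation}\label{eq:three}
\|\partial X\|_P\leq\|\rho\Phi\|_P+\|(1-\rho)\partial X\|_P+2\sum_jw(I_j)\,\E\beta_j.
\end{equation}

\emph{The first term.}
We bound $\gamma$ for the three summands of $\rho\Phi$.
The sequence $(\rho_j)$ has at most one nonzero increment at each level of $\D$, so Lemma \ref{lem:gamma}(c) gives $\gamma\{X(v)\rho_j\}\leq\ell+1$.
For the sequence $(\rho_j\xi_j)$, pairs with $i'<j^*$ contribute zero, and pairs with $i>j^*$ contribute at most $U_{j^*}\leq L$.
At most two other pairs occur at each level, and each contributes at most $4$.
Hence $\gamma(\rho_j\xi_j)^2\leq(\ell+1)(1+L+8\ell)$.
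Finally, $\sum_j\rho_j\beta_j^2\leq4+L$, so Lemma \ref{lem:gamma}(b) bounds $\gamma$ for the third summand by $\sqrt{4+L}$.
Since $\rho\Phi$ is off-path, Lemma \ref{lem:krivine} gives
\[
\|\rho\Phi\|_P\leq C(\ell+1)R^*.
\]

\emph{The second term.}
Let $\eta(v)\coloneqq P(\rho_j=0\mid v)$ for non-null $v$ with $|v|\in I_j$, and let $\eta(v)\coloneqq0$ for null $v$.
For $t\in I_j$, the variable $U_j$ involves only increments after time $t$.
Lemma \ref{lem:algebra}(c), together with Lemma \ref{lem:algebra}(a) at each level, gives $\E_tU_j\leq12+\ell$.
By Markov's inequality, $0\leq\eta\leq1/12$.
Because $\rho_j$ is nondecreasing in $j$, the process $(\eta_t)$ is a supermartingale.
Thus $V(\eta)\leq1/12$ and $\|\eta\|_*\leq1/6$.

The variable $c(\A,v)\partial X(\A,v)$ is $\F_{|v|}$-measurable.
We may therefore replace $1-\rho$ by $\eta(\omega_{1:|v|})$ inside the seminorm.
Now use the identity
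\[
\eta(\omega_{1:|v|})\,\partial X(\omega,v)=\partial(X\eta)(\omega,v)-X(v)\,\partial\eta(\omega,v).
\]
With Lemma \ref{lem:algebra}(b), it gives
\[
\|(1-\rho)\partial X\|_P\leq\Gamma\,(\|X\eta\|_*+\|\eta\|_*)\leq\Gamma/2.
\]

\emph{The third term and the conclusion.}
If all intervals are singletons, the last term in \eqref{eq:three} vanishes.
Taking the supremum over $X$ and subtracting $\Gamma/2$ gives $\Gamma\leq CR^*\log(2T)$.
This also settles the case $R^*=0$.
For the partition of Lemma \ref{lem:blocks}, the last term is at most $2(M/J)\sqrt{12J}$ by Lemma \ref{lem:algebra}(c).
The same argument gives
\[
\Gamma\leq C\big\{R^*\log(2J)+M/\sqrt J\big\}.
\]
Take $J=\lceil(M/R^*)^2\rceil$.
\end{proof}

\subsection{Sharpness}

The logarithm and condition (OF) are both needed in Theorem \ref{thm:rate}.

\begin{proposition}\label{prop:sharp}
Let the treatments be binary and $T\geq2$.
\begin{enumerate}
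\item[(a)] Under independent fair coin flips, some linear estimand has $\Ripw\geq R^*\log(T)/C>0$.
\item[(b)] Under some response-adaptive design, a lag-$0$ estimand with $M=1$ has $R^*\leq2/T$ and $\Ripw\geq(2T)^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use Khintchine's inequality $\E|\sum_ka_k\epsilon_k|\geq(\sum_ka_k^2/2)^{1/2}$ for independent fair signs \citep{szarek}.

For (a), put $\epsilon_k=2A_k-1$ and
\[
\tau\coloneqq\sum_k\epsilon_k\sum_{t>k}\frac{\E(Y_t\mid\F_{k-1})}{t-k},\qquad\tilde\tau\coloneqq\sum_k\epsilon_k\sum_{t<k}\frac{Y_t}{k-t}.
\]
Each conditional expectation is an average of time-$t$ potential outcomes, so $\tau$ is a linear estimand.
All of its weights have mean zero, and hence $\hat\tau=0$.
For $y\equiv1$, Khintchine's inequality gives $\E|\tau|\geq\sqrt T\log(T)/C$.
On the other hand,
\[
\tau-\tilde\tau=\sum_k\epsilon_k\,\E\bigg(\sum_{t\neq k}\frac{Y_t}{t-k}\ \Big|\ \F_{k-1}\bigg)
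\]
is a sum of martingale differences.
By Hilbert's inequality, the matrix with off-diagonal entries $1/(t-k)$ and zero diagonal has operator norm at most $\pi$ \citep{hlp}.
Jensen's inequality therefore gives $\E(\tau-\tilde\tau)^2\leq\pi^2T$ for every $y$, so $R^*\leq\pi\sqrt T$.
Theorem \ref{thm:rate} shows that $R^*>0$.

For (b), let $\tau=T^{-1}\sum_ty(\A_{1:t-1},1)$.
The design flips fair coins as long as all observed outcomes equal one, and it always treats thereafter.
For $y\equiv1$, the IPW error is $T^{-1}\sum_t\epsilon_t$, which gives the bound on $\Ripw$.
Let $E_t\in\F_{t-1}$ be the event that the design is still randomizing at time $t$ and $y(\A_{1:t-1},1)\neq1$.
The estimator $T^{-1}\sum_t(A_tY_t+1-A_t)$ has risk at most
\[
\frac2T\sum_tP_y(E_t,A_t=0)=\frac2T\sum_tP_y(E_t,A_t=1)\leq\frac2T,
\]
because the events in the last sum are disjoint.
\end{proof}

\section{Common Lag Length}\label{sec:fixed}

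For lag-$p$ estimands, the logarithm disappears.
The constants in this section do not depend on $p$, so the results cover both fixed and diverging lags.
Throughout, $q\coloneqq p+1$.
For a lag-$p$ estimand and a forecast $f$, we have
\begin{equation}\label{eq:lagnorm}
\|\Phi\|_P=\sum_v|\bar c(v)|\,\big|\E\{\Phi(\A,v)\mid u(v)\}\big|,\qquad\|\partial f\|_P=\sum_v|\bar c(v)|\,\big|f(v)-f\{u(v)\}\big|,
\end{equation}
where the sums are over $v$ with $u(v)$ non-null.

\begin{theorem}\label{thm:fixed}
Assume \textup{(OF)}.
For every $p$ and every lag-$p$ estimand, $R^*\leq\Ripw\leq400\,R^*$.
\end{theorem}

\begin{proof}
Fix a forecast $f$.
We construct an off-path kernel with
\begin{equation}\label{eq:goal}
\gamma(\Phi)\leq82,\qquad\E\{\Phi(\A,v)\mid u(v)\}\geq e^{-1}\big|f(v)-f\{u(v)\}\big|.
\end{equation}
The theorem then follows from \eqref{eq:lagnorm} and Lemmas \ref{lem:dual} and \ref{lem:krivine}, since $82eK<400$.

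\emph{Increments.}
Let $s_j=\min(jq,T)$ for $j\geq0$, and let $s_{-1}=0$.
Block $j$ consists of the times in $(s_{j-1},s_j]$.
The following definitions are made on every path.
In block $j$, put $r_t=f_t-f_{s_{j-1}}$ and $\sigma_0=s_{j-1}$.
Let $\sigma_i$ be the first $t\in(\sigma_{i-1},s_j]$ with $|r_t|>2|r_{\sigma_{i-1}}|$; we call such a time a \emph{doubling}.
If there is none, let $\sigma_i=s_j$.
Define
\[
d_{j0}\coloneqq f_{s_{j-1}}-f_{s_{j-2}},\qquad d_{ji}\coloneqq f_{\sigma_i}-f_{\sigma_{i-1}}\quad(1\leq i\leq q).
\]
Let $|v|=t$ lie in block $j$, and write $u=u(v)$, so that $s_{j-2}\leq|u|\leq s_{j-1}$.
Let $i(v)$ be the number of doublings along $v$ in block $j$.
For $i\in\{0,i(v)\}$, the variable $d_{ji}$ takes a common value $d_{ji}(v)$ on all paths through $v$.
The martingale property gives
\begin{equation}\label{eq:d0}
d_{j0}(v)-\E(d_{j0}\mid u)=f(v_{1:s_{j-1}})-f(u).
\end{equation}
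If $i(v)=0$, then $f(v)=f(v_{1:s_{j-1}})$.
If $i=i(v)\geq1$, then along $v$ we have $|r_t|\leq2|r_{\sigma_i}|\leq4|d_{ji}|$, while optional stopping gives $\E(d_{ji}\mid u)=0$.
In that case,
\begin{equation}\label{eq:di}
4\,|d_{ji}(v)-\E(d_{ji}\mid u)|\geq|f(v)-f(v_{1:s_{j-1}})|.
\end{equation}

\emph{Damping.}
Let $D_j=\sum_{i=0}^qd_{ji}^2$.
At a doubling, $|d_{ji}|\leq\frac32|r_{\sigma_i}|$.
The values $|r_{\sigma_i}|$ at successive doublings at least double and never exceed $2$.
The doublings therefore contribute at most $12$ to $D_j$.
At most two other terms are nonzero, so $D_j\leq20$.
Orthogonality of martingale increments and $d_{j+1,0}^2\leq4$ give $\E(\sum_{k>j}D_k\mid\F_{s_j})\leq6$.
Put $\Lambda_j=\sum_{1\leq k\leq j}D_k$ and $\Lambda=\sum_kD_k$, and define
\[
\rho_j\coloneqq\exp\{-(\Lambda-\Lambda_{j-2})/46\}.
\]
Jensen's inequality, and comparison of a sum with an integral on each path, give
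\begin{equation}\label{eq:damp}
\E(\rho_j\mid\F_{s_j})\geq e^{-1},\qquad\sum_j\rho_j^2D_j\leq\sum_j\int_{\Lambda-\Lambda_j}^{\Lambda-\Lambda_{j-1}}e^{-s/23}\,ds\leq23.
\end{equation}

\emph{The kernel.}
The value of $\Lambda_{j-2}$ is determined by $u$; denote it by $\Lambda_{j-2}(v)$.
For $i\in\{0,i(v)\}$, let
\[
\Phi_i(\omega,v)\coloneqq|d_{ji}(v)|\,e^{-|\Lambda(\omega)-\Lambda_{j-2}(v)|/46}+\rho_j(\omega)\,|d_{ji}(\omega)|\,\big[1-2\chi\{d_{ji}(v),d_{ji}(\omega)\}\big],
\]
and set $\Phi=\Phi_0+4\cdot1\{i(v)\geq1\}\,\Phi_{i(v)}$.
Apply Lemma \ref{lem:gamma}(a) and (b), with the pairs $(j,i)$ as indices, and use \eqref{eq:damp}.
This gives $\gamma(\Phi)\leq5(2+3\sqrt{23})<82$.

When $u\preceq\omega$, we have $\Phi_i(\omega,v)=\rho_j(\omega)\,\phi\{d_{ji}(v),d_{ji}(\omega)\}$, where
\[
\phi(a,d)\coloneqq|a|+|d|-2|d|\chi(a,d).
\]
Since $\phi(a,a)=0$, the kernel is off-path.
Also $\phi(a,d)\geq|a-d|$, because $|d|\chi(a,d)\leq\min(|a|,|d|)1\{ad>0\}$.
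The variable $d_{ji}$ is $\F_{s_j}$-measurable, so \eqref{eq:damp} and Jensen's inequality give
\[
\E\{\Phi_i(\A,v)\mid u\}\geq e^{-1}\,|d_{ji}(v)-\E(d_{ji}\mid u)|.
\]
Combining this with \eqref{eq:d0} and \eqref{eq:di} proves \eqref{eq:goal}.
\end{proof}

For the contrasts used in applications, the minimax risk can be read off from the weights.

\begin{definition}[Lag-$p$ contrast]\label{def:contrast}
Let $n\coloneqq T-p\geq1$.
For each history $u$ with $0\leq|u|<n$, let $Q^1(\cdot\mid u)$ and $Q^0(\cdot\mid u)$ be known distributions on the next $p+1$ treatments, whose first coordinates have disjoint supports.
The \emph{lag-$p$ contrast} is
\[
\tau=\frac1n\sum_{t=p+1}^T\sum_{\boldsymbol a}\big\{Q^1(\boldsymbol a\mid\A_{1:t-q})-Q^0(\boldsymbol a\mid\A_{1:t-q})\big\}\,y(\A_{1:t-q},\boldsymbol a).
\]
\end{definition}

This is a lag-$p$ estimand with $M=2$.
Examples are the effect studied by DH and the effect of $p+1$ consecutive treatments relative to $p+1$ consecutive controls.
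Write $h_t=h(\A_{1:t})$, let $I_j=\{jq,\ldots,\min(jq+p,T)\}$ for $1\leq j\leq\lfloor T/q\rfloor$, and define
\[
Z_j\coloneqq\sum_{t\in I_j}|h_t|,\qquad S\coloneqq\Big(\sum_jZ_j^2\Big)^{1/2},\qquad\nu\coloneqq2-\E\sum_t|h_t|.
\]
Here $\nu$ is the sum of $|\bar c(v)|$ over null histories, so $\nu=0$ under positivity.

\begin{theorem}[Minimax risk of a lag-$p$ contrast]\label{thm:formula}
Assume \textup{(OF)}.
For every lag-$p$ contrast,
\[
C^{-1}(\nu+\E S)\leq R^*\leq\Ripw\leq\nu+9\,\E S.
\]
\end{theorem}

\begin{proof}
For a forecast $f$, put $\beta_j=\max_{t\in I_j}|f_t-f_{t-q}|\leq2$.
By \eqref{eq:lagnorm}, $\|\partial f\|_P\leq\nu+\E\sum_jZ_j\beta_j$.
For $j\geq k+2$, Doob's inequality bounds the conditional second moment of $\beta_j$ given $\F_{\max I_k}$ by $16$ times that of $f_{\max I_j}-f_{(j-1)q}$.
Each martingale increment occurs in at most two of these differences, so
\[
\E\Big(\sum_{j\geq k}\beta_j^2\ \Big|\ \F_{\max I_k}\Big)\leq8+32=40.
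\]
We now use the standard argument for Fefferman's inequality \citep{garsia}.
Let $S_j=(\sum_{k\leq j}Z_k^2)^{1/2}$, and read $0/0$ as zero.
Then $\sum_jZ_j^2/S_j\leq2S$, and
\[
\E\sum_jS_j\beta_j^2=\E\sum_k(S_k-S_{k-1})\sum_{j\geq k}\beta_j^2\leq40\,\E S.
\]
The Cauchy--Schwarz inequality gives $\E\sum_jZ_j\beta_j\leq\sqrt{80}\,\E S$.
Lemma \ref{lem:dual} now proves the upper bound.

For the lower bound, taking $B$ to be the support of $P$ in \eqref{eq:coherent} gives $\nu\leq\Delta\leq R^*$.
Let $m_j=2|I_j|/n$ and $\|m\|=(\sum_jm_j^2)^{1/2}$.
For independent fair signs $\zeta_j$, consider the schedule $y(v)=\zeta_j\sgn b(v)$ for $|v|\in I_j$.
Its IPW error is $\sum_j\zeta_j(Z_j-m_j)$.
By Khintchine's inequality and the triangle inequality,
\[
\E S\leq\sqrt2\,\Ripw+\|m\|.
\]
To bound $\|m\|$, let $\Phi(\omega,v)=(m_j/\|m\|)\,1\{\omega_{1:jq}\neq v_{1:jq}\}$ for $|v|\in I_j$, and let $\Phi=0$ for $|v|\leq p$.
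This kernel is off-path.
Write the indicator as one minus its complement, and apply Lemma \ref{lem:gamma}(b) with the history $v_{1:jq}$ as the index.
This gives $\gamma(\Phi)\leq2$.
For $t\in I_j$ we have $t-p\leq jq$, and at least one of the two arms differs from $\A$ at time $t-p$ with probability one.
Hence $\|\Phi\|_P\geq\|m\|/2$, and Lemma \ref{lem:krivine} gives $\|m\|\leq4KR^*$.
Theorem \ref{thm:fixed} completes the proof.
\end{proof}

The quantities $\nu$ and $\E S$ involve no outcomes, so they are determined before the experiment begins.
Although Theorem \ref{thm:formula} requires (OF), its consequence for estimability does not.

\begin{corollary}[Criterion on the observed weights]\label{cor:weights}
Consider a sequence of lag-$p$ contrasts with arbitrary lags, under arbitrary and possibly response-adaptive designs.
The contrast is estimable if and only if, for every sequence of schedules,
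\begin{equation}\label{eq:criterion}
\sum_t|h_t|\pconverge2\qquad\text{and}\qquad\max_jZ_j\pconverge0.
\end{equation}
\end{corollary}

\begin{proof}
Regard each law $P_y$ as an outcome-free design.
It has the same weights $h$ as the original design has under $y$.
Let $\Delta_y$ be its hidden weight, and put $\delta_y=\nu_y+\E_yS$.
Then $\Delta=\sup_y\Delta_y$.
Theorems \ref{thm:basic} and \ref{thm:formula} give $\Delta_y\leq9\delta_y$ and $\delta_y\leq C\Delta_y^{1/3}$.
By Corollary \ref{cor:equiv}, estimability is equivalent to $\delta_y\to0$ along every sequence of schedules.

Suppose that $\delta_y\to0$.
Then $\max_jZ_j\leq S\pconverge0$.
Under the outcome-free design $P_y$, the IPW error for the schedule $\sgn b$ is $\sum_t|h_t|-2$, which tends to zero by Theorem \ref{thm:formula}.

Conversely, suppose that \eqref{eq:criterion} holds.
The nonnegative variable $\sum_t|h_t|$ has mean at most $2$, so it converges to $2$ in $L^1$.
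Thus $\nu_y\to0$, and $S\leq\sum_t|h_t|$ is uniformly integrable.
Since $S^2\leq\max_jZ_j\cdot\sum_t|h_t|\pconverge0$, we obtain $\E_yS\to0$.
\end{proof}

Condition \eqref{eq:criterion} says that the weights add up to their nominal total and that no window of $p+1$ periods carries a nonvanishing share.
As far as uniform consistency is concerned, it is the exact replacement for positivity and moment-growth assumptions.

\section{Application}\label{sec:application}

We now ask how long a lag can be studied in an experiment of length $T$.
Let the $A_t$ be independent Bernoulli variables with a fixed success probability $\alpha\in(0,1)$, $\alpha\neq1/2$.
We use the uniformly weighted effect of BRS, whose lag-$1$ case is the example in DH.
That is, $Q^a$ sets the first treatment to $a$ and draws the next $p$ treatments uniformly.
Then $\nu=0$ and
\[
|h_t|=\frac2nL_t,\qquad L_t\coloneqq\prod_{s=t-p}^t(2\alpha)^{-A_s}(2-2\alpha)^{-(1-A_s)}.
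\]
We have $\E L_t^s=e^{q\psi(s)}$, where $\psi(s)\coloneqq\log\{\alpha(2\alpha)^{-s}+(1-\alpha)(2-2\alpha)^{-s}\}$.
Put
\[
\mu\coloneqq\psi'(1)=-\tfrac12\log\{4\alpha(1-\alpha)\},\qquad\sigma\coloneqq\tfrac12\big|\log\{\alpha/(1-\alpha)\}\big|.
\]

\begin{proposition}[Critical lag]\label{prop:critical}
In this experiment, let $T\to\infty$ with $q=p+1$ depending on $T$.
\begin{enumerate}
\item[(a)] If $q/\log T\to\theta\in(0,\infty)$, then
\[
\frac{\log R^*}{\log T}\to-\max_{1\leq s\leq2}\frac{s-1-\theta\psi(s)}{s}.
\]
The limit is negative if and only if $\theta<1/\mu$.
\item[(b)] If $(q\mu-\log T)/(\sigma\sqrt q)\to x\in\R$, then $R^*\to2\,\mathsf N(x)$, where $\mathsf N$ is the standard Gaussian distribution function.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let $N=\lfloor T/q\rfloor$ and $W=(\sum_{j\leq N}L_{jq}^2)^{1/2}$.
The terms of this sum are independent and identically distributed.
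By Minkowski's inequality, $(2/n)\E W\leq\E S\leq(2q/n)\E W$.
Theorem \ref{thm:formula} therefore gives $R^*=T^{-1+o(1)}\E W$.
For $1\leq s\leq2$, we have $\E W\leq\{Ne^{q\psi(s)}\}^{1/s}$, which proves the upper bound.

For the lower bound, fix $\xi\in[0,1]$.
A window contains exactly $\lfloor q\xi\rfloor$ ones with probability $e^{-qH(\xi)+o(q)}$, where $H(\xi)$ is the Kullback--Leibler divergence of Bernoulli$(\xi)$ from Bernoulli$(\alpha)$.
Its weight is then $e^{qg(\xi)+O(1)}$, with $g(\xi)=-\xi\log(2\alpha)-(1-\xi)\log(2-2\alpha)$.
By H\"older's inequality, a binomial variable with mean $m$ has expected square root at least $m/\sqrt{1+m}\geq\min(m,\sqrt m)/2$.
Applying this to the number of such windows gives
\[
\liminf\frac{\log\E W}{\log T}\geq\max_{0\leq\xi\leq1}\ \min_{1/2\leq r\leq1}\big[\theta g(\xi)+r\{1-\theta H(\xi)\}\big].
\]
The bracket is concave in $\xi$ and linear in $r$, so we may exchange the maximum and the minimum.
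Since $\max_\xi\{sg(\xi)-H(\xi)\}=\psi(s)$, the substitution $r=1/s$ gives the matching bound.
The last claim of (a) holds because $s-1-\theta\psi(s)$ is concave, vanishes at $s=1$, and has slope $1-\theta\mu$ there.

For (b), note that $q\sim\log(T)/\mu$.
Let $G(\lambda)=\E(L_q1\{L_q>\lambda\})$, which is the probability that $L_q>\lambda$ under fair coin flips.
Under that law, $\log L_q$ has mean $q\mu$ and variance $q\sigma^2$.
By the central limit theorem, $G(\lambda)\to\mathsf N(x)$ whenever $\log(\lambda/T)=o(\sqrt q)$.
On every path, the histories whose final window has weight above $\lambda$ carry absolute weight $2G(\lambda)$ in $\tau$.

First take $\lambda=Tq$.
These histories cannot be observed on $B=\{\max_tL_t\leq\lambda\}$, and $P(B)\geq1-1/q$ by Markov's inequality.
Hence $R^*\geq\Delta\geq2(1-1/q)G(\lambda)$.
Next take $\lambda=T/q^2$, and delete these histories from both $\tau$ and $\hat\tau$.
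This changes $\tau$ by at most $2G(\lambda)$.
The remaining error is a sum of $n$ lag-$p$ martingale differences, each with variance at most $4\lambda/n^2$.
Terms more than $p$ apart are uncorrelated, so the variance of the sum is at most $8q\lambda/n\to0$.
\end{proof}

Part (b) adapts the truncation argument of \citet{cd} for importance sampling, and here it applies to all estimators.
The risk passes from $0$ to its trivial value $2$ within a window of order $\sqrt{\log T}$ around the lag $\log(T)/\mu$.
Because $\psi(2)=2\mu$, the second moment of $L_t$ already reaches $T$ at half of this lag.
A calculation based on that moment therefore misses half of the estimable range.
For $\alpha=0.1$ and $T=100{,}000$, the two values of $q$ are approximately $11.3$ and $22.5$.

\section{Conclusion}\label{sec:conclusion}

For bounded outcomes and unrestricted carryover, we characterized the estimable linear effects of bounded total weight under (OF) or (EX).
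IPW is uniformly consistent for all of them.
The coherent ones are asymptotically lagged effects, so the lag martingales of DH are intrinsic to the problem.
Under outcome-free designs, IPW is minimax up to a sharp logarithmic factor in general and up to an absolute constant for lag-$p$ estimands.

These are worst-case statements about mean absolute error.
Regression adjustment can still help on favorable schedules, and trimming can improve constants or mean squared error.
The lower bounds also use the full freedom of the model, so they do not apply once carryover or interference is restricted.

Three questions remain open.
First, Proposition \ref{prop:sharp}(b) shows that the exponent $1/3$ in Theorem \ref{thm:basic} cannot be raised above $1/2$, but we have not determined its best value.
Second, our results settle estimability, but not minimax rates, for response-adaptive designs.
Third, treatment regimes that react to counterfactual outcomes lead to nonlinear estimands, which Definition \ref{def:estimand} excludes.

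\end{document}
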